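# The Worst-Case Optimality of Nested Chebyshev Iteration among Deterministic Methods for Solving Linear Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an inner–outer iteration, a linear system is preconditioned by a second system which is itself solved iteratively. We determine the best that such a computation can achieve. The data are a chain of symmetric positive definite matrices, of any depth, available only through matrix–vector products and with given spectral bounds between neighbours. We prove that nested Chebyshev iteration with fixed degrees has exactly the smallest worst-case energy-norm error among all deterministic methods which use no more products at any level, provided the dimension is at least about twice the number of products. For two levels this gives the least total work to within one outer step. For many levels, with condition numbers and successive cost ratios bounded away from one, the least work is the $\ell^{2/3}$ quasi-norm of the ideal costs of the levels, up to constants independent of the depth. Finally, we show that a fixed Chebyshev inner iteration is also optimal for skew-symmetric and nonlinear outer problems, in a model with equally spaced outer steps, block products and free scalar products.

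## 1. INTRODUCTION

A preconditioned iteration for $Ax=b$ calls for a solve with a matrix $M$ at every step, and this solve is often done by an inner iteration. Golub and Overton (1987) bounded the error of the Chebyshev and Richardson methods when the inner iteration is stopped at a relative tolerance $\delta$. They identified the total work as the quantity that matters and gave an approximate formula for it, leaving its minimization to experiment.

Behind the choice of $\delta$ lies a larger question. One may vary the tolerance, warm-start the inner iterations, recycle their Krylov spaces, use conjugate gradients at either level, or give up the two-loop structure altogether. What is the least work with which the system can be solved?

We answer this for deterministic methods, in the worst case over symmetric positive definite matrices with known spectral bounds. Let $\kappa_1$ and $\kappa_2$ be the ratios of the upper to the lower bounds for $M$ and $M^{-1}A$. With $k-1$ products by $A$ and $k(m-1)$ products by $M$, made in any adaptively chosen order, the least worst-case relative error in the $A$-norm is exactly

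$$
1\Big/\cosh\Big(2k\,\operatorname{artanh}\big(\kappa_2^{-1/2}\tanh(m\operatorname{artanh}\kappa_1^{-1/2})\big)\Big) \tag{1.1}
$$

in every dimension $n\ge 2km+1$. It is attained by $k$ outer Chebyshev steps, each containing $m$ inner Chebyshev steps started from zero. The corresponding statement holds for any number of levels.

Most earlier work on inner and outer iterations concerns particular methods. Giladi, Golub and Keller (1998) optimized the sequence of tolerances for the inexact Chebyshev method. Flexible Krylov methods were studied by Golub and Ye (1999), Notay (2000), Knyazev and Lashuk (2007) and Güttel and Nyman (2026), with the inner solver described by its accuracy.

The method which attains (1.1) is not new. Nested Chebyshev polynomials underlie the algebraic multilevel iteration (AMLI) of Axelsson and Vassilevski (1990) and the solver of Spielman and Teng (2014); see also Wathen and Rees (2009). Our contribution is the matching lower bound.

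For a single matrix, the optimality of the Chebyshev method is classical; see Nemirovski and Yudin (1983) and Nemirovski (1992). Dereziński, Epperly and Meyer (2026) give lower bounds for randomized methods. For related problems with several oracles, optimal orders of magnitude are known; see Scaman et al. (2017), who use a Chebyshev inner iteration, Lan and Ouyang (2022), and Kovalev and Borodich (2024). Results with unspecified constants cannot locate the best tolerance, and they cannot be applied recursively without losing a constant at every level. An exact bound does both.

Section 2 describes the model and the nested Chebyshev method. Section 3 proves the lower bound. In Section 4 we find the least total work for two levels and the tolerance which achieves it. In Section 5 we show that nesting has an unavoidable cost which grows with the depth, and that the usual condition relating the two-level constant to the coarsening ratio in AMLI is necessary in our model. Section 6 treats other outer problems, under the more special conventions mentioned in the abstract.

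Throughout, matrices are real, $\|v\|_A^2=v^TAv$, and $A\preceq B$ means that $B-A$ is positive semidefinite. The Chebyshev polynomial of degree $m$ is $T_m$. We put $\tanh\infty=\coth\infty=1$.

## 2. THE NESTED CHEBYSHEV METHOD

The system to be solved is

$$
A_dx=b,\qquad b\ne0. \tag{2.1}
$$

Numbers $\kappa_1,\dots,\kappa_d>1$ are given, and $a_j=\kappa_j^{-1/2}$. A chain of symmetric $n\times n$ matrices $A_1,\dots,A_d$ is *admissible* if

$$
A_0=I,\qquad a_jA_{j-1}\preceq A_j\preceq a_j^{-1}A_{j-1},\quad j=1,\dots,d. \tag{2.2}
$$

Any known positive bounds with ratios $\kappa_j$ can be put in this form by scaling. A known positive definite $A_0\neq I$, such as a matrix with a fast direct solver, is removed by a change of variables. The case in the introduction is $d=2$, $A_1=M$, $A_2=A$.

A *method* is a deterministic procedure which knows $n$, $b$ and the $\kappa_j$, and learns about the matrices in steps. In a *step of level $j$* it presents at most $p$ vectors and receives their products with $A_1,\dots,A_j$. Here $p$ is fixed independently of $n$. The level and the vectors may depend in any way on earlier results, and all other computation is free. The method ends by returning a vector $\hat x$, whose *error* is $\|\hat x-x\|_{A_d}/\|x\|_{A_d}$.

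This generous definition of a step only strengthens the lower bounds. The optimal method will use a single product with $A_j$ in a step of level $j$.

For a run of a method, let

$$
n_j=1+(\text{number of steps of level at least } j),\qquad n_{d+1}=1.
$$

Define

$$
f_j(y)=\operatorname{artanh}(a_j\tanh y),\qquad 0\le y\le\infty, \tag{2.3}
$$

$$
Y_0=\infty,\qquad Y_j=n_j\,f_j(Y_{j-1}/n_j),\quad j=1,\dots,d. \tag{2.4}
$$

**LEMMA 1** *The function $f_j$ is increasing and concave, and $Y_d$ is nondecreasing in each $n_j$. For $0<y\le\infty$,*

$$
\frac{\kappa_j}{y^2}+\frac23(\kappa_j-1)\ \le\ \frac1{f_j(y)^2}\ \le\ \frac{\kappa_j}{y^2}+\kappa_j. \tag{2.5}
$$

*Proof* Drop the index and put $\beta=1-a^2$. Then $f'(y)=a/(1+\beta\sinh^2y)$ is positive and decreasing. Since $f(0)=0$, the quotient $f(y)/y$ decreases. Hence $nf(Y/n)$ is nondecreasing in both $n$ and $Y$.

From $(1+u)^{3/2}\le1+\frac32u+\frac38u^2$ for $u\geq 0$ we get

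$$
(1+\tfrac23\beta y^2)^{3/2}\le1+\beta y^2+\tfrac16\beta^2y^4\le1+\beta\sinh^2y.
$$

Integrating the resulting bound on $f'$ gives $f(y)\le ay(1+\frac23\beta y^2)^{-1/2}$, which is the left inequality. The right one follows from $f(y)\ge a\tanh y$ and $\coth^2y\le1+y^{-2}$. □

Now let $\mathcal I(y)=[\tanh y,\coth y]$. For finite $y>0$, its points are the numbers $(\cosh2y-\cos\theta)/\sinh2y$. Therefore the polynomial

$$
P_{m,y}(\lambda)=\frac{\cosh2my-T_m(\cosh2y-\lambda\sinh2y)}{\sinh2my} \tag{2.6}
$$

maps $\mathcal I(y)$ into $\mathcal I(my)$. It vanishes at zero, so $P_{m,y}(\lambda)=\lambda s_{m,y}(\lambda)$ with $s_{m,y}$ of degree $m-1$. Up to a scalar factor, applying $s_{m,y}$ amounts to $m$ Chebyshev steps started from zero.

Choose positive integers $m_1,\dots,m_d$. Starting with $B_0=I$ and $y_0=\infty$, define

$$
g_j=f_j(y_{j-1}),\qquad y_j=m_jg_j,\qquad B_j=s_{m_j,g_j}(B_{j-1}A_j)\,B_{j-1}. \tag{2.7}
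$$

Suppose that $B_{j-1}$ is symmetric positive definite and the spectrum of $B_{j-1}A_{j-1}$ lies in $\mathcal I(y_{j-1})$. By (2.2), the spectrum of $B_{j-1}A_j$ lies in $\mathcal I(g_j)$. Thus the spectrum of $B_jA_j=P_{m_j,g_j}(B_{j-1}A_j)$ lies in $\mathcal I(y_j)$. The matrix $B_j$ is symmetric, so it is positive definite, and the induction continues.

The *nested Chebyshev method* returns $\hat x=\tanh(2y_d)B_db$. The matrix $I-\tanh(2y_d)B_dA_d$ is self-adjoint in the $A_d$ inner product, and its eigenvalues have modulus at most $1/\cosh2y_d$.

One application of $B_j$ takes $m_j$ applications of $B_{j-1}$ and $m_j-1$ products with $A_j$. Hence $n_j=m_j\cdots m_d$. Comparing (2.4) and (2.7), we find $Y_j=n_{j+1}y_j$. This gives the following form of the known AMLI estimate.

**THEOREM 1** *If $n_{j+1}$ divides $n_j$ for every $j$, the nested Chebyshev method with $m_j=n_j/n_{j+1}$ has the counts $n_1,\dots,n_d$. Its error is at most $1/\cosh2Y_d$ on every admissible chain.* □

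## 3. THE LOWER BOUND FOR ARBITRARY METHODS

We construct a chain while the method runs. The building block is the quadratic form

$$
q_y(\xi,\zeta)=\tfrac12\tanh y\,(\xi+\zeta)^2+\tfrac12\coth y\,(\xi-\zeta)^2, \tag{3.1}
$$

familiar from the theory of transmission lines. A positive definite form in the variables $\xi_r,\dots,\xi_t$ is said to have *length* $y$ if its minimum over $\xi_{r+1},\dots,\xi_{t-1}$ is $q_y(\xi_r,\xi_t)$.

**LEMMA 2** *(a) If forms in $\xi_r,\dots,\xi_s$ and in $\xi_s,\dots,\xi_t$ have finite lengths $y$ and $y'$, their sum has length $y+y'$.*

*(b) If a form $E$ in $\xi_r,\dots,\xi_t$ has length $y\le\infty$, then*

$$
F=E-q_y(\xi_r,\xi_t)+q_{f_j(y)}(\xi_r,\xi_t) \tag{3.2}
$$

*has length $f_j(y)$, and $a_jE\le F\le a_j^{-1}E$.*

*Proof* Solving $u''=u$ shows that $q_y(\xi,\zeta)$ is the minimum of $\int_0^{2y}(u'^2+u^2)$ subject to $u(0)=\xi$ and $u(2y)=\zeta$. Joining two intervals proves (a).

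Replacing $y$ by $f_j(y)$ multiplies the two terms of (3.1) by $a_j$ and $a_j^{-1}$. Also, $E-q_y$ is nonnegative, and its minimum over the interior variables is zero. These two facts prove (b). □

Consider a sequence of levels $i_1,\dots,i_N$. Take nodes $0,1,\dots,N+1$, with one variable $\xi_t$ at each. Give node $t$ the level $i_t$ for $1\le t\le N$, and give both end nodes the level $d$. A *$j$-cell* is the interval between two consecutive nodes of level at least $j$, endpoints included. There are $n_j$ such cells. The 1-cells are the pairs $\{t-1,t\}$, and for $j\ge2$ each $j$-cell is a union of consecutive $(j-1)$-cells.

To each $j$-cell $C$ we attach two forms, recursively.

- If $j=1$ and $C=\{t-1,t\}$, let $E_{1,C}=\xi_{t-1}^2+\xi_t^2$. This form has length $\infty$.
- If $j\ge2$, let $E_{j,C}$ be the sum of $F_{j-1,C'}$ over the $(j-1)$-cells $C'\subset C$. It has a length by Lemma 2(a).
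- In either case, obtain $F_{j,C}$ from $E_{j,C}$ by (3.2).

Let $Q_j$ be the matrix of $\sum_CF_{j,C}$, and let $Q_0=\operatorname{diag}(1,2,\dots,2,1)$. The matrix of $\sum_CE_{j,C}$ is then $Q_{j-1}$. By Lemma 2(b), the matrices

$$
A_j=Q_0^{-1/2}Q_jQ_0^{-1/2} \tag{3.3}
$$

form an admissible chain. We need three further properties. Write $\mathcal K_t=\operatorname{span}(e_0,\dots,e_t)$.

*First, the construction does not look ahead.* If $j\le i_t$, node $t$ is an endpoint of a $j$-cell. Every $j$-cell meeting $\{0,\dots,t-1\}$ therefore lies in $\{0,\dots,t\}$. These cells and their forms are determined by $i_1,\dots,i_t$, as are the entries of $Q_0$ up to index $t$. Consequently, for $j\le i_t$,

$$
A_j\mathcal K_{t-1}\subset\mathcal K_t,\quad\text{and } A_j|_{\mathcal K_{t-1}}\text{ depends only on }i_1,\dots,i_t. \tag{3.4}
$$

*Second, the total length is at most $Y_d$.* Let $\ell_j$ be the length of the form $Q_j$, and let $y_C$ be the length of $E_{j,C}$. Then $\ell_1=n_1f_1(\infty)=Y_1$. For $j\ge2$ we have $\sum_Cy_C=\ell_{j-1}$, so concavity gives

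$$
\ell_j=\sum_Cf_j(y_C)\le n_jf_j(\ell_{j-1}/n_j). \tag{3.5}
$$

By induction, $\ell_d\le Y_d$.

*Third, the length controls the error.* Let $A_dx=e_0$. The scaling (3.3) leaves both end variables unchanged, so the Schur complement of $A_d$ on them is the matrix of $q_{\ell_d}$. That matrix has diagonal entries $\coth2\ell_d$ and determinant one. Hence $\|x\|_{A_d}^2=\coth2\ell_d$. A vector $\xi\in\mathcal K_N$ has $\xi_{N+1}=0$, and so

$$
\|\xi-x\|_{A_d}^2\ \ge\ \xi_0^2\coth2\ell_d-2\xi_0+\coth2\ell_d\ \ge\ \coth2\ell_d-\tanh2\ell_d.
$$

Dividing by $\|x\|_{A_d}^2$, we obtain

$$
\|\xi-x\|_{A_d}\ \ge\ \|x\|_{A_d}/\cosh2\ell_d\qquad\text{for all }\xi\in\mathcal K_N. \tag{3.6}
$$

A method need not choose its vectors from $\mathcal K_t$. We deal with this by the rotation argument of Nemirovski and Yudin (1983), in a form that we shall use again.

**LEMMA 3** *Suppose that subspaces $\mathcal K_0\subset\mathcal K_1\subset\cdots$ of a Euclidean space $\mathcal H$ are disclosed in turn, through the Gram matrix of a growing list of spanning vectors. Between disclosures, vectors of $\mathbb R^n$ are presented, at most $n-\dim\mathcal H$ in all. Then an isometry $U:\mathcal H\to\mathbb R^n$ can be built by a deterministic rule so that:*

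*(a) $U$ is fixed on $\mathcal K_t$ as soon as $\mathcal K_t$ is disclosed, and may be prescribed on $\mathcal K_0$;*

*(b) if $v$ is presented while $\mathcal K_t$ is the current subspace, then $U^Tv$ lies in $\mathcal K_t$ and is known at that time.*

*Proof* When $v$ is presented, write $v=U\xi+z$ with $\xi\in\mathcal K_t$ and $z\perp U\mathcal K_t$, and record $z$. When the subspace grows, map its new orthonormal directions to orthonormal vectors which are orthogonal to the current range and to every recorded $z$, chosen by any fixed rule. At the end, extend $U$ to $\mathcal H$ in the same way. The dimension is large enough for this. Each $z$ is orthogonal to the final range, so $U^Tv=\xi$. □

For a map $\Psi:\mathcal H\to\mathcal H$, define its *padded* version by

$$
\Psi^U(v)=U\Psi(U^Tv)+(I-UU^T)v. \tag{3.7}
$$

Padding preserves (2.2), since $a_j<1<a_j^{-1}$.

Now take any method and set $Ue_0=b/\|b\|$. At step $t$ it announces a level $i_t$ and presents vectors $v$. By Lemma 3, $U^Tv\in\mathcal K_{t-1}$. We disclose $\mathcal K_t$ and return $A_j^Uv$ for $j\le i_t$. By (3.4), these answers do not depend on the method's later choices, and at every stage they agree with an admissible chain.

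If the method stops after $N$ steps, we treat its output $\hat x$ as one more presented vector. Then $U^T\hat x\in\mathcal K_N$. The component of $\hat x$ outside the range of $U$ can only increase the error, so (3.6), scaled by $\|b\|$, applies. We have used $\dim\mathcal H=N+2$ and at most $pN+1$ presented vectors. Together with Lemma 1 and Theorem 1, this proves the main result.

**THEOREM 2** *Suppose that a deterministic method makes at most $N$ steps on every admissible chain of order $n\ge(p+1)N+3$. For every $b\ne0$ there is an admissible chain on which its error is at least*

$$
\frac1{\cosh2\ell_d}\ \ge\ \frac1{\cosh2Y_d}, \tag{3.8}
$$

*where $\ell_d$ and $Y_d$ are computed from the steps it makes on that chain.*

*In particular, prescribe upper bounds $n_1,\dots,n_d$ for the counts, with $n_{j+1}$ dividing $n_j$, and let $n\ge(p+1)(n_1-1)+3$. The least worst-case error of a deterministic method is then exactly $1/\cosh2Y_d$, and the nested Chebyshev method attains it.* □

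Formula (1.1) is the case $d=2$, $p=1$, $n_1=km$, $n_2=k$. Note that (3.5) also explains why varying the inner effort does not help: $f_j$ is concave, so equal cells give the greatest length.

## 4. THE LEAST TOTAL WORK FOR TWO LEVELS

Let a step of level $j$ cost $c_j>0$. For $0<\epsilon<1$, let $W(\epsilon)$ be the infimum of the worst-case total cost over all methods whose error is at most $\epsilon$ on admissible chains of every order. Put

$$
L=\cosh^{-1}(1/\epsilon).
$$

A method of bounded cost makes a bounded number of steps. By Theorem 2, it therefore has a run with $2Y_d\ge2\ell_d\ge L$.

Take $d=2$, $c_1=1$ and $c_2=c$. Define

$$
h(m)=2\operatorname{artanh}\big(a_2\tanh(m\operatorname{artanh}a_1)\big),\qquad
w_*=\min_{m=1,2,\dots}\frac{c+m-1}{h(m)}. \tag{4.1}
$$

Since $h$ is bounded, the minimum is attained at some $m_*$.

Suppose the 2-cells of the run just described contain $m^{(1)},\dots,m^{(k)}$ 1-cells respectively. The equality in (3.5) gives $\sum_ih(m^{(i)})=2\ell_2\ge L$. The cost of the run is thus

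$$
\sum_i(c+m^{(i)}-1)-c\ \ge\ w_*L-c.
$$

Conversely, the nested Chebyshev method with inner degree $m_*$ and $k=\lceil L/h(m_*)\rceil$ outer steps has error at most $\epsilon$ and costs $k(c+m_*-1)-c$. We have proved:

**THEOREM 3** *For two levels,*

$$
w_*L-c\ \le\ W(\epsilon)\ \le\ w_*L+m_*-1. \tag{4.2}
$$

*The two bounds differ by the cost of one outer step together with its inner iteration.* □

To express this as a tolerance, let $\kappa_1,\kappa_2\to\infty$ with $(c-1)/\sqrt{\kappa_1}\to r\in(0,\infty)$, and write $m=t\sqrt{\kappa_1}$. The quotient in (4.1), divided by $\sqrt{\kappa_1\kappa_2}$, tends to $(r+t)/(2\tanh t)$. The residual reduction guaranteed by $m$ inner Chebyshev steps tends to $\delta=1/\cosh2t$. Minimizing over $t$ gives

$$
\sinh2t-2t=2r,\qquad w_*\sim\tfrac14(1+\delta^{-1})\sqrt{\kappa_1\kappa_2}. \tag{4.3}
$$

Table I lists some values of (4.3). In this limit the best tolerance depends only on the relative cost $r$ of an outer product. It does not depend on the outer condition number or on the final accuracy.

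**TABLE I** (LIMITING OPTIMAL PARAMETERS)

| $r$ | $\delta$ | $m_*/\sqrt{\kappa_1}$ | $w_*/\sqrt{\kappa_1\kappa_2}$ |
|---|---|---|---|
| 0.0086 | 0.9 | 0.23 | 0.53 |
| 0.21 | 0.5 | 0.66 | 0.75 |
| 3.5 | 0.1 | 1.50 | 2.75 |
| 47 | 0.01 | 2.65 | 25.25 |

## 5. THE LEAST TOTAL WORK FOR MANY LEVELS

Let $\bar\kappa_j=\kappa_j\cdots\kappa_d$. Applying (2.5) repeatedly in (2.4) gives

$$
\frac23\sum_{j=1}^d\Big(1-\frac1{\kappa_j}\Big)\frac{\bar\kappa_j}{n_j^2}\ \le\ \frac1{Y_d^2}\ \le\ \sum_{j=1}^d\frac{\bar\kappa_j}{n_j^2}. \tag{5.1}
$$

Hence every method of bounded cost and error at most $\epsilon$ has a run satisfying

$$
\sum_{j=1}^d\Big(1-\frac1{\kappa_j}\Big)\frac{\bar\kappa_j}{n_j^2}\ \le\ \frac6{L^2}. \tag{5.2}
$$

If exact solves with $A_{j-1}$ were free, about $\frac12L\sqrt{\bar\kappa_j}$ steps of level at least $j$ would suffice. Inequality (5.2) shows that these ideal counts cannot all be approached together. If $n_j\le\frac12\Gamma L\sqrt{\bar\kappa_j}$ for every $j$, then $\Gamma^2\ge\frac23\sum_j(1-1/\kappa_j)$. When the $\kappa_j$ are large, some level must therefore exceed its ideal count by a factor of about $\sqrt{2d/3}$ or more.

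The effect on the total work is described by

$$
\Phi=\Big(\sum_{j=1}^d\big(c_j\sqrt{\bar\kappa_j}\big)^{2/3}\Big)^{3/2}. \tag{5.3}
$$

Assume that $\kappa_j\ge\kappa>1$ and $c_j\ge\tau c_{j-1}$ for all $j$, where $\tau>1$ and $c_0=0$. The cost $w=\sum_jc_j(n_j-n_{j+1})$ of a run satisfies

$$
w+c_d=\sum_j(c_j-c_{j-1})n_j\ge(1-\tau^{-1})\sum_jc_jn_j.
$$

For a run satisfying (5.2), Hölder's inequality gives

$$
\Phi\le\Big(\sum_jc_jn_j\Big)\Big(\sum_j\frac{\bar\kappa_j}{n_j^2}\Big)^{1/2}
\le\frac{w+c_d}{1-\tau^{-1}}\cdot\frac1L\sqrt{\frac6{1-\kappa^{-1}}}.
$$

For the converse, put $\nu_j=\frac12L(\Phi\bar\kappa_j/c_j)^{1/3}$, and let $n_j$ be the least of $1,2,4,\dots$ which is at least $\nu_j$. The $\nu_j$ decrease, so $n_{j+1}$ divides $n_j$. Also $\sum_j\bar\kappa_j/\nu_j^2=4/L^2$. By (5.1) and Theorem 1, the nested Chebyshev method with these counts has error at most $\epsilon$. Its cost is at most $\sum_jc_j(n_j-1)\le2\sum_jc_j\nu_j=L\Phi$. This establishes:

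**THEOREM 4** *If $\kappa_j\ge\kappa>1$ and $c_j\ge\tau c_{j-1}$ with $\tau>1$, then for every depth $d$,*

$$
(1-\tau^{-1})\sqrt{\frac{1-\kappa^{-1}}6}\;L\Phi-c_d\ \le\ W(\epsilon)\ \le\ L\Phi. \tag{5.4}
$$

□

For $\kappa=\tau=2$, the constant on the left exceeds $1/7$.

Consider the uniform case $\kappa_j=\kappa$, $c_j=\tau^{j-d}$, with $\epsilon$ fixed and $d\to\infty$. Here $\Phi=\sqrt\kappa\,\big(\sum_{i=0}^{d-1}(\sqrt\kappa/\tau)^{2i/3}\big)^{3/2}$, and there are three cases.

*Case 1:* $\tau>\sqrt\kappa$. The least work is bounded.

*Case 2:* $\tau=\sqrt\kappa$. The least work has order $d^{3/2}$, although the ideal costs of the levels add up only to order $d$.

*Case 3:* $\tau<\sqrt\kappa$. The least work has order $(\sqrt\kappa/\tau)^d$.

The lower bounds carry over to the hierarchical setting of AMLI. Let $H$ be a symmetric positive definite matrix with block indices $0,\dots,d$. Its diagonal blocks are normalized to the identity, so that solves with them are free. Let $H_j$ be its leading submatrix through block $j$. Assume the strengthened Cauchy–Schwarz inequalities

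$$
|w^TH_{j,<j}\,v|\le\gamma_j\|w\|\,\|v\|_{H_{j-1}},\qquad 0<\gamma_j<1, \tag{5.5}
$$

where $H_{j,<j}$ is the part of block row $j$ to the left of the diagonal.

**THEOREM 5** *Suppose that a deterministic method solves all systems satisfying (5.5), for all block sizes, to relative energy-norm error $\epsilon$. Suppose it accesses $H$ only through products with the $H_j$, at cost $c_j$. Then its worst-case cost is at least $W(\epsilon)$, computed with $\kappa_j=1/(1-\gamma_j^2)$.*

*In particular, if $\gamma_j=\gamma$ and $c_j=\tau^{j-d}$ with $\tau>1$, a cost bounded independently of $d$ requires $\tau>(1-\gamma^2)^{-1/2}$.*

*Proof* We may assume that the cost is bounded. We convert the method into one for admissible chains. Put $C_j=a_1\cdots a_jA_j$, with $C_0=I$, and $D_j=C_{j-1}-C_j$. Then $0\preceq D_j\preceq\gamma_j^2C_{j-1}$.

Let $R_j=U_jD_j^{1/2}$, where the $U_j$ are isometries into spaces of sufficiently large dimension. Let $H$ have $(j,0)$ block $R_j$, $(0,j)$ block $R_j^T$, and no other off-diagonal blocks. The quadratic form of $H_j$ is

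$$
\|v_0\|_{C_j}^2+\sum_{i=1}^j\|v_i+R_iv_0\|^2.
$$

This proves positive definiteness and, with the bound on $D_j$, also (5.5). For the right-hand side $(b,0,\dots,0)$, the solution has leading block $C_d^{-1}b$ and energy norm $\|C_d^{-1}b\|_{C_d}$. So the leading block of any approximation, after rescaling, solves (2.1) with no larger relative error.

It remains to simulate a product of $H_j$ with $(v_0,\dots,v_j)$. One step of level $j$ supplies $D_iv_0$ for all $i\le j$. Build $U_i$ by Lemma 3, taking as spanning list the vectors $D_i^{1/2}v_0$ from the steps of level at least $i$. Their Gram matrix is known, so $R_iv_0$ can be returned. For the presented vector $v_i$ we have $U_i^Tv_i=D_i^{1/2}u$, where $u$ is a known combination of the vectors $v_0$ in that list. Hence $R_i^Tv_i=D_iu$ is known as well.

The last assertion follows from Cases 2 and 3. □

The usual sufficient condition for AMLI to have optimal order is that its polynomial degree lie strictly between $(1-\gamma^2)^{-1/2}$ and the coarsening ratio $\tau$. By Theorem 5, no other deterministic cycle, linear or nonlinear, can dispense with the inequality between these two numbers on the basis of (5.5) alone.

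## 6. SKEW-SYMMETRIC AND NONLINEAR OUTER PROBLEMS

We now show that, for equally spaced outer steps, the best inner iteration does not depend on the outer problem.

A *problem* is a pair $(M,G)$, where $M$ is symmetric positive definite and $G:\mathbb R^n\to\mathbb R^n$ has a unique zero $x_*\ne0$. The error of $\hat x$ is now $\|\hat x-x_*\|_M/\|x_*\|_M$. Call $(M,G)$ an *extension of $(M',G')$ by $J$* if

$$
J^TM^{-1}J=M'^{-1},\qquad G(x)=JG'(J^Tx)+(M-JM'J^T)x. \tag{6.1}
$$

To interpret this, put $V=M^{-1}JM'$. Then $V$ is an isometry from the $M'$-norm to the $M$-norm, $J^TV=I$, and $VJ^T$ is an $M$-orthogonal projector. Thus $M^{-1}G$ is the orthogonal direct sum of a copy of $M'^{-1}G'$ and an identity map. It follows that

$$
\text{error of }J^T\hat x\text{ for }(M',G')\ \le\ \text{error of }\hat x\text{ for }(M,G). \tag{6.2}
$$

Padding $M$ and $G$ as in (3.7) gives an extension by $UJ$, and adds only the eigenvalue 1 to $M$.

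Let $\mathcal C$ be any class of problems closed under extension. The direct sum description shows that each of the following qualifies.

- The skew-symmetric splittings considered by Golub and Overton: $G(x)=(M-S)x-b$, with $S^T=-S$ and $\|M^{-1/2}SM^{-1/2}\|\le\sigma$.
- Gradients of functions which are $a$-strongly convex and $a^{-1}$-smooth in the $M$-norm, where $0<a\le1$.
- Maps for which $x-M^{-1}G(x)$ is a contraction with constant $\sigma<1$ in the $M$-norm.

A *$(k,m)$-method* is deterministic, receives $G(0)$, and makes $km-1$ steps. At each step it multiplies a block of vectors by $M$. At the *outer steps* $m,2m,\dots,(k-1)m$, it simultaneously evaluates $G$ at one point. It may also request scalar products $u^TMv$ at any time. The block sizes and the number of scalar products must be bounded independently of the dimension.

Let $\mathcal E_{k,m}(y)$ be the infimum, over these methods, of the worst-case error on problems in $\mathcal C$, of any dimension, for which the spectrum of $M$ lies in $\mathcal I(y)$.

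**THEOREM 6** *For every class $\mathcal C$ closed under extension, all $k,m\geq 1$, and $0<y<\infty$,*

$$
\mathcal E_{k,m}(y)=\mathcal E_{k,1}(my). \tag{6.3}
$$

*Moreover, for every $(k,m)$-method there is another, with no larger worst-case error, whose steps other than the outer ones serve only to apply the fixed polynomial $s_{m,y}(M)$ to blocks of vectors.*

*Proof* We convert methods in both directions.

*From a $(k,1)$-method to a $(k,m)$-method.* Given $(M,G)$, put $B=s_{m,y}(M)$. The problem

$$
\big(P_{m,y}(M),\ \xi\mapsto B^{1/2}G(B^{1/2}\xi)\big)
$$

is an extension of $(M,G)$ by $B^{1/2}$, and its matrix has spectrum in $\mathcal I(my)$. We run the $(k,1)$-method on its padded version, using Lemma 3.

Represent each spanning vector $\xi=B^{1/2}r$ by the pair $(r,Br)$, beginning with $r=G(0)$. The required scalar products are $r^TBr'$ and $(Br)^TM(Br')$. A matrix product and an evaluation at $\xi$ produce the new representatives $M(Br)$ and $G(Br)$, which one outer step supplies. Applying $B$ to the initial or the new representatives takes $m-1$ steps. The total is $km-1$.

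If the final output has $U^T\hat x=B^{1/2}r$, return $Br$. By (6.2) the error is no larger. The method obtained has the form asserted in the theorem.

*From a $(k,m)$-method to a $(k,1)$-method.* Let $(M',G')\in\mathcal C$, with the spectrum of $M'$ in $\mathcal I(my)$. Write $M'=(\cosh(2my)I-X')/\sinh2my$, where $X'=\cos\Theta$ for a symmetric matrix $\Theta$. Define

$$
X=\bigoplus_{r=0}^{m-1}\cos\frac{\Theta+2\pi rI}m,\qquad
J=m^{-1/2}[\,I\ \cdots\ I\,]^T,\qquad
M=\frac{\cosh(2y)I-X}{\sinh2y}.
$$

The spectrum of $M$ lies in $\mathcal I(y)$. From $T_l(\cos\theta)=\cos l\theta$ and summation over roots of unity,

$$
T_{lm}(X)J=JT_l(X'),\qquad
J^TT_l(X)J=\begin{cases}T_{l/m}(X')&\text{if }m\text{ divides }l,\\0&\text{otherwise.}\end{cases} \tag{6.4}
$$

The Poisson kernel expansion gives $M^{-1}=I+2\sum_{l\ge1}e^{-2ly}T_l(X)$, and likewise for $M'^{-1}$ with $my$ and $X'$. Hence (6.4) implies $J^TM^{-1}J=M'^{-1}$. Define $G$ by (6.1). We simulate the given method on the padded version of $(M,G)$.

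Let $u_0=G'(0)$, and let $u_i$ be the result of our $i$th evaluation of $G'$. Apply Lemma 3 with

$$
\mathcal K_t=\operatorname{span}\{T_l(X)Ju_i:\ im+l\le t\}.
$$

We store vectors of $\mathcal K_t$ by their coefficients in this list. We have $G(0)=Ju_0\in\mathcal K_0$. By the Chebyshev recurrence, $M$ maps $\mathcal K_{t-1}$ into $\mathcal K_t$ with known coefficients.

Suppose that after $r-1$ of our own steps we hold all the vectors $T_l(X')u_i$ with $i+l\le r-1$. This is true for $r=1$. Their Euclidean and $M'$ scalar products determine $u_i^T\pi(X')u_{i'}$ for $i,i'\le r-1$ and every polynomial $\pi$ of degree at most $2r-1-i-i'$.

The Euclidean and $M$ scalar products of the spanning vectors of $\mathcal K_{rm-1}$ involve polynomials in $X$ of degree at most $(2r-i-i')m-1$. By (6.4), all of them are therefore known. So we can simulate the given method through step $rm-1$, and see what it presents next.

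If $r<k$, it now requests an evaluation at a point $v$ with $\xi=U^Tv\in\mathcal K_{rm-1}$. By (6.4), $J^T\xi$ is a known combination of vectors we hold. In our step $r$ we evaluate $u_r=G'(J^T\xi)$, and use $r$ products with $M'$ to extend each earlier sequence $T_l(X')u_i$ by one term. By (6.4) again,

$$
G(\xi)=Ju_r+M\xi-JM'J^T\xi
$$

lies in $\mathcal K_{rm}$ and has known coefficients. This continues the induction.

If $r=k$, the method instead returns $\hat x$, and we return the known vector $J^TU^T\hat x$. We have made $k-1$ steps, and by (6.2) our error is no larger.

The two conversions prove (6.3). Applying the second and then the first proves the last assertion. □

## 7. CONCLUSIONS

For positive definite systems described by spectral bounds and accessed through products, nested Chebyshev iteration is exactly optimal among deterministic methods in sufficiently large dimension. Adaptive tolerances, warm starts, recycling and flexible Krylov methods cannot improve its worst-case error for the same numbers of products. This determines the least work for two levels to within one outer step. Under the hypotheses of Theorem 4, it also gives the $\ell^{2/3}$ law (5.4) at every depth.

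These are worst-case statements, and conjugate gradients may do much better on a particular matrix. We have proved that the bound $1/\cosh2Y_d$ is attained only when each count divides the preceding one. Theorem 6 assumes equally spaced outer steps, block products and free scalar products. Randomized methods are not covered, because the chain in Section 3 depends on the order in which the products are requested. Whether a random order can reduce the cost of deep nesting remains open.
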